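# A short convergence proof for the generating set search augmented Lagrangian algorithm with general and linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Kolda, Lewis, and Torczon for their derivative-free augmented Lagrangian algorithm. The setting is a twice continuously differentiable problem, with search directions that satisfy the usual generating set conditions. The theorem says that a limit point of the outer iterates is a Karush–Kuhn–Tucker point, provided that the Jacobian of the general constraints at that point has full row rank on the null space of the binding linear constraints. It also bounds the multiplier errors and the constraint violations along the convergent subsequence. Our proof rests on two facts: the feasibility tolerances are summable, and an unsuccessful search places the negative gradient of the augmented Lagrangian near the normal cone at the limit point.

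## 1 Introduction

We are concerned with the nonlinear program

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c(x)=0\\ & Ax\ge b,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $A\in\mathbb R^{p\times n}$ has rows $a_i^T$. The functions $f$ and $c$ are smooth, but only their values may be used.

Kolda, Lewis, and Torczon [8] solve (1) by combining the augmented Lagrangian iteration of Conn, Gould, Sartenaer, and Toint [5] with generating set search (GSS) for the linearly constrained subproblems. Their method extends one for bound constraints [10]. Their main result, Theorem 5.1 of [8], concerns twice continuously differentiable $f$ and $c$. It shows that limit points satisfying a rank condition are Karush–Kuhn–Tucker (KKT) points, and it gives three error estimates.

The proof in [8] has several layers. A stationarity theorem is imported from [9], and two propositions transfer it to the cones used in [5]. Five lemmas of [5] are then restated and adjusted. These include a formula for the derivative of the least-squares multipliers, a bound on the displacement of the iterates normal to the nearly binding constraints, and a continuity theorem for parametric convex programs. Feasibility of the limit point is left to the remaining analysis in [5].

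We prove the whole theorem directly, using two devices.

- **One fixed cone.** We measure stationarity by the distance to the normal cone *at the limit point*. The multiplier estimates and the signs in the KKT conditions both follow from a single bound on this distance. The transfer between cones and the three auxiliary results just listed become unnecessary.
- **One convergent series.** We sum the feasibility tolerances over the entire run. If a limit point violated the constraints by an amount $r>0$, this would force $r\le\tau r$, where $\tau<1$ is the penalty reduction factor. No distinction between vanishing and nonvanishing penalty parameters is needed.

Earlier work enters in three ways. First, the Taylor estimate at an unsuccessful GSS iteration is that of [9, Theorem 6.3], and we include its proof.

Second, the identity relating the two multiplier estimates comes from [5, 6]. So does the idea of following the product of penalty parameter and multiplier, Powell's shift [12], through the updates by means of geometric series. In [5, §4] and [6, §4] this product is shown to vanish when the penalty parameter does, a lemma that we bypass. The recent analysis in [4], for a different inner solver, also follows the framework of [5].

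Third, passing to the limit with only the constraints that are binding there is familiar from approximate KKT conditions [2] and from the analysis of safeguarded augmented Lagrangian methods [1, 3, 7]. Those methods control the shifts by explicitly bounding the multipliers. The algorithm of [8] imposes no such bounds, so their theorems do not apply to it.

Our contribution is the shorter route to a known theorem. Section 2 states the algorithm and the assumptions. Section 3 establishes the two estimates, Section 4 deduces the theorem, and Section 5 contains closing remarks.

## 2 The algorithm of Kolda, Lewis, and Torczon

### 2.1 Notation

Norms are Euclidean. We write $\mathcal B=\{x\mid Ax\ge b\}$ and let $J(x)$ be the Jacobian of $c$. The subvector of $w$ indexed by $\mathcal S$ is $w_{[\mathcal S]}$, and the subscript $k$ counts outer iterations.

For a closed convex cone $K$, let $P_K$ be the projection onto $K$ and let $K^\circ=\{v\mid v^Tw\le 0\text{ for all }w\in K\}$. We use two standard facts about cones. A finitely generated cone is closed [13, Theorem 19.1]. Moreau's decomposition [11] states that $v=P_K(v)+P_{K^\circ}(v)$, and hence

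$$\operatorname{dist}(v,K)=\|P_{K^\circ}(v)\|.\tag{2}$$

### 2.2 The augmented Lagrangian

Fix a partition $\mathcal Q_1,\dots,\mathcal Q_q$ of $\{1,\dots,m\}$. Given multipliers $\lambda_k\in\mathbb R^m$ and penalty parameters $\mu_{k,j}>0$, put

$$\Phi_k(x)=f(x)+\lambda_k^Tc(x)+\sum_{j=1}^q\frac{1}{2\mu_{k,j}}\|c(x)_{[\mathcal Q_j]}\|^2 .$$

At the outer iterate $x_k$, the first-order multiplier estimate $\bar\lambda_k=\bar\lambda(x_k,\lambda_k,\mu_k)$ is given by

$$\bar\lambda_{k,[\mathcal Q_j]}=\lambda_{k,[\mathcal Q_j]}+c(x_k)_{[\mathcal Q_j]}/\mu_{k,j},\qquad j=1,\dots,q.\tag{3}$$

With this notation,

$$\nabla\Phi_k(x_k)=\nabla f(x_k)+J(x_k)^T\bar\lambda_k.\tag{4}$$

### 2.3 The linear constraints and their cones

For $x\in\mathcal B$ and $\varepsilon\ge0$, let

$$D(x,\varepsilon)=\{\,i\mid a_i^Tx-b_i\le\varepsilon\|a_i\|\,\}.$$

Let $N(x,\varepsilon)$ be the cone generated by the vectors $-a_i$ with $i\in D(x,\varepsilon)$, taken to be $\{0\}$ if there are none. Its polar is

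$$T(x,\varepsilon)=\{\,d\mid a_i^Td\ge0\text{ for all }i\in D(x,\varepsilon)\,\}.$$

These objects carry hats in [8].

### 2.4 The subproblem

GSS is applied to $\Phi_k$ on $\mathcal B$. Its constants $\hat\alpha>0$, $\kappa_{\min}>0$, $0<\beta_{\min}\le\beta_{\max}$, and $\varepsilon_{\max}\in(0,\infty]$ do not depend on $k$.

A GSS iteration starts from a point $x\in\mathcal B$ and a step-length parameter $\Delta>0$. It sets $\varepsilon=\min\{\varepsilon_{\max},\beta_{\max}\Delta\}$ and selects a set of directions containing a finite set $\mathcal G$. The set $\mathcal G$ must obey the following condition, which is Conditions 3.1 and 3.2 of [8] written out.

**Condition 2.1** *If $T=T(x,\varepsilon)\neq\{0\}$, then $\mathcal G$ generates $T$, and $\beta_{\min}\le\|d\|\le\beta_{\max}$ for all $d\in\mathcal G$. Moreover, for every $v$ with $P_T(v)\ne0$, some $d\in\mathcal G$ satisfies*

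$$v^Td\ge\kappa_{\min}\,\|P_T(v)\|\,\|d\|.$$

The trial point for a direction $d$ is $x+\tilde\Delta d$, where $\tilde\Delta$ is the largest number in $[0,\Delta]$ that keeps the point in $\mathcal B$. If some trial point satisfies

$$\Phi_k(x+\tilde\Delta d)<\Phi_k(x)-\hat\alpha\Delta^2,\tag{5}$$

the search moves to such a point and keeps $\Delta$. Otherwise the iteration is *unsuccessful*: $x$ is kept and $\Delta$ is halved.

The search ends at the first unsuccessful iteration with $\Delta\le\delta_k$. We write $x_k,\Delta_k,\varepsilon_k,\mathcal G_k$ for the quantities used in that last iteration. The tolerance is

$$\delta_k=\frac{\omega_k}{\beta_{\max}\max\{1,\sigma_k/\theta_{\rm tol}\}},\qquad\text{where}\quad\sigma_k=1+\|\lambda_k\|+\sum_{j=1}^q\frac1{\mu_{k,j}}.$$

Here $\theta_{\rm tol}>0$ is fixed and $\omega_k$ is supplied by the outer iteration. All we use about $\delta_k$ is the consequence

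$$\Delta_k\le\sigma_k\Delta_k\le\gamma\,\omega_k,\qquad\gamma=\theta_{\rm tol}\max\{1,1/\beta_{\max}\}.\tag{6}$$

The factor $\beta_{\max}$ in $\delta_k$ appears in equation (15) of [8] but not in Step 4 of Algorithm 4.1 there. Our choice of $\gamma$ covers both versions.

### 2.5 The complete algorithm

Algorithm 2.1 is Algorithm 4.1 of [8], with the same step numbers.

> **Step 0. [Initialization].** Choose $\lambda_0\in\mathbb R^m$, $\mu_0\in(0,1)^q$, constants $\tau,\alpha_\eta,\beta_\eta\in(0,1)$, and final tolerances $\delta_*,\eta_*$. Put $\alpha_0=\max_j\mu_{0,j}$, $\omega_0=\alpha_0$, $\eta_0=\alpha_0^{\alpha_\eta}$, and $k=0$.
>
> **Step 1. [Inner iteration].** Obtain $x_k\in\mathcal B$ as in Section 2.4.
>
> **Step 2. [Termination].** Stop if $\delta_k\le\delta_*$ and $\|c(x_k)\|\le\eta_*$.
>
> **Step 3. [Multipliers and penalties].** For each $j$, do one of the following.
>
> - **3a.** If $\|c(x_k)_{[\mathcal Q_j]}\|\le\eta_k$, put $\lambda_{k+1,[\mathcal Q_j]}=\bar\lambda_{k,[\mathcal Q_j]}$ and $\mu_{k+1,j}=\mu_{k,j}$.
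> - **3b.** Otherwise put $\lambda_{k+1,[\mathcal Q_j]}=\lambda_{k,[\mathcal Q_j]}$ and $\mu_{k+1,j}=\tau_{k,j}\mu_{k,j}$. Here $\tau_{k,j}=\tau$ if $\mu_{k,j}=\alpha_k$, and $\tau_{k,j}=\min\{\tau,\alpha_k\}$ if not.
>
> **Step 4. [Tolerances].** Put $\alpha_{k+1}=\max_j\mu_{k+1,j}$ and
>
> $$(\omega_{k+1},\eta_{k+1})=\begin{cases}(\alpha_{k+1},\ \alpha_{k+1}^{\alpha_\eta})&\text{if }\alpha_{k+1}<\alpha_k,\\ (\omega_k\alpha_{k+1},\ \eta_k\alpha_{k+1}^{\beta_\eta})&\text{otherwise.}\end{cases}$$
>
> Return to Step 1 with $k+1$ in place of $k$.

**Algorithm 2.1:** The GSS augmented Lagrangian algorithm.

As in [8], the analysis takes the final tolerances to be zero and concerns an infinite sequence $\{x_k\}$. Given a limit point $x_*$, necessarily in $\mathcal B$, let $A_*$ consist of the rows of $A$ that are binding at $x_*$. Let the columns of $Z_*$ be an orthonormal basis of the null space of $A_*$, with $Z_*=I$ if no row is binding. The assumptions of [8] are as follows.

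**AS1** *$\mathcal B\neq\emptyset$.*

**AS2** *$f$ and $c$ are twice continuously differentiable on $\mathcal B$.*

**AS3** *The iterates remain in a compact set.*

**AS4** *$J(x_*)Z_*$ has rank $m$.*

Assumptions AS1 and AS3 serve only to provide an infinite sequence with a limit point. In particular, Step 1 terminates when its iterates stay in a compact set. Indeed, $\Phi_k$ is then bounded below on them, so (5) can hold only finitely often for each value of $\Delta$. We make no further use of AS1 or AS3, and we need AS4 only at the limit point under study.

## 3 The two estimates

### 3.1 The sum of the tolerances

The first estimate depends only on the update rules.

**Proposition 3.1** *In Algorithm 2.1, $\omega_k\le\eta_k$ for all $k$, and $\sum_k\eta_k<\infty$. In particular, $\omega_k\to0$ and $\eta_k\to0$.*

**Proof.** The sequence $\{\alpha_k\}$ is nonincreasing and lies in $(0,1)$. Since $\alpha_\eta,\beta_\eta<1$, induction on Step 4 gives $\omega_k\le\eta_k$.

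Let $a$ be a value taken by $\{\alpha_k\}$. The iterations with $\alpha_k=a$ are consecutive, and along them $\eta_k$ equals $a^{\alpha_\eta},\,a^{\alpha_\eta+\beta_\eta},\,a^{\alpha_\eta+2\beta_\eta},\dots$. They therefore contribute at most $a^{\alpha_\eta}/(1-\alpha_0^{\beta_\eta})$ to the sum.

Each such $a$ is a value of one of the $q$ sequences $\{\mu_{k,j}\}_k$. Because $\tau_{k,j}\le\tau$, the successive distinct values of any one of these sequences are at most $1,\tau,\tau^2,\dots$. Summing over $a$ gives

$$\sum_k\eta_k\le\frac{q}{(1-\alpha_0^{\beta_\eta})(1-\tau^{\alpha_\eta})}.\qquad\square$$

### 3.2 The distance to the normal cone at the limit

The second estimate contains everything we need from the inner iteration. It refers to the closed cone

$$N_*=N(x_*,0)=\{-A_*^T\pi\mid\pi\ge0\}.$$

**Proposition 3.2** *Suppose that AS2 and Condition 2.1 hold, and that a subsequence $\{x_k\}_{k\in\mathcal K}$ generated by Algorithm 2.1 converges to $x_*$. Then there is a constant $C>0$ such that, for all large $k\in\mathcal K$,*

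$$\operatorname{dist}\big(-\nabla\Phi_k(x_k),\,N_*\big)\le C\omega_k.\tag{7}$$

**Proof.** Throughout, $k\in\mathcal K$ is large. By (6) and Proposition 3.1, $\Delta_k\to0$, so $\varepsilon_k=\beta_{\max}\Delta_k\to0$. A constraint that is not binding at $x_*$ therefore lies outside $D(x_k,\varepsilon_k)$, and so $N(x_k,\varepsilon_k)\subseteq N_*$. Write $v=-\nabla\Phi_k(x_k)$ and $T=T(x_k,\varepsilon_k)$. By (2),

$$\operatorname{dist}(v,N_*)\le\operatorname{dist}\big(v,N(x_k,\varepsilon_k)\big)=\|P_T(v)\|.\tag{8}$$

We may assume that $P_T(v)\ne0$. Condition 2.1 then provides $d\in\mathcal G_k\subseteq T$ with $\|d\|\le\beta_{\max}$ and

$$\kappa_{\min}\beta_{\min}\|P_T(v)\|\le v^Td.\tag{9}$$

The point $x_k+\Delta_kd$ lies in $\mathcal B$. For $i\in D(x_k,\varepsilon_k)$ this is because $a_i^Td\ge0$, and for every other $i$ it is because $a_i^Tx_k-b_i>\varepsilon_k\|a_i\|\ge\Delta_k|a_i^Td|$. So $x_k+\Delta_kd$ was a trial point of an unsuccessful iteration, and it violates (5).

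The segment from $x_k$ to this point lies in the compact convex set $\{x\in\mathcal B\mid\|x-x_*\|\le1\}$. On that set the Hessians of $f$, $c_i$, and $\frac12\|c_{[\mathcal Q_j]}\|^2$ are bounded. Hence $\|\nabla^2\Phi_k\|\le M\sigma_k$ there, with $M$ independent of $k$. Taylor's theorem gives

$$-\hat\alpha\Delta_k^2\le\Phi_k(x_k+\Delta_kd)-\Phi_k(x_k)\le-\Delta_k\,v^Td+\tfrac12M\sigma_k\beta_{\max}^2\Delta_k^2.$$

Dividing by $\Delta_k$ and applying (6), we find $v^Td\le(\hat\alpha+\frac12M\beta_{\max}^2)\gamma\omega_k$. With (8) and (9), this proves (7) for

$$C=\frac{\gamma\,(\hat\alpha+\frac12M\beta_{\max}^2)}{\kappa_{\min}\beta_{\min}}.\qquad\square$$

## 4 The convergence result

Under AS4, the matrix

$$W(x)=\big((J(x)Z_*)^+\big)^T=\big(J(x)Z_*Z_*^TJ(x)^T\big)^{-1}J(x)Z_*$$

is defined for $x\in\mathcal B$ near $x_*$, and $W(x)Z_*^TJ(x)^T=I$. The least-squares multiplier estimate is

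$$\lambda(x)=-W(x)Z_*^T\nabla f(x).$$

We can now prove Theorem 5.1 of [8].

**Theorem 4.1** *Suppose that AS2 and Condition 2.1 hold. Let $\{x_k\}_{k\in\mathcal K}$ be an infinite subsequence of the iterates of Algorithm 2.1 that converges to a point $x_*$ at which AS4 holds. Put $\lambda_*=\lambda(x_*)$.*

*(i) There are constants $\kappa_2,\kappa_3>0$ such that, for all large $k\in\mathcal K$ and all $j=1,\dots,q$,*

$$\|\bar\lambda_k-\lambda_*\|\le\kappa_2\omega_k+\kappa_3\|x_k-x_*\|,\tag{10}$$

$$\|\lambda(x_k)-\lambda_*\|\le\kappa_3\|x_k-x_*\|,\tag{11}$$

$$\|c(x_k)_{[\mathcal Q_j]}\|\le\kappa_2\omega_k\mu_{k,j}+\mu_{k,j}\|(\lambda_k-\lambda_*)_{[\mathcal Q_j]}\|+\kappa_3\mu_{k,j}\|x_k-x_*\|.\tag{12}$$

*(ii) The point $x_*$ is a KKT point of (1) with multiplier vector $\lambda_*$. That is, $x_*\in\mathcal B$, $c(x_*)=0$, and*

$$\nabla f(x_*)+J(x_*)^T\lambda_*=A_*^T\pi_*\quad\text{for some }\pi_*\ge0.\tag{13}$$

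*Moreover, $\bar\lambda_k\to\lambda_*$ along $\mathcal K$.*

**Proof.** *The estimates.* By AS2 and AS4, $W$ and $\lambda$ are continuously differentiable on the intersection of $\mathcal B$ with a small closed ball about $x_*$. On this compact convex set, $\|W\|$ is bounded by some $w>0$ and $\lambda$ has a Lipschitz constant $\kappa_3>0$. This gives (11).

Multiplying (4) by $W(x_k)Z_*^T$ yields

$$\bar\lambda_k-\lambda(x_k)=W(x_k)Z_*^T\nabla\Phi_k(x_k).$$

The map $Z_*^T$ has norm one and vanishes on $N_*$. So (7) gives $\|Z_*^T\nabla\Phi_k(x_k)\|\le C\omega_k$, and hence $\|\bar\lambda_k-\lambda(x_k)\|\le wC\omega_k$. Adding (11) gives (10) with $\kappa_2=wC$. By (3),

$$c(x_k)_{[\mathcal Q_j]}=\mu_{k,j}\big((\bar\lambda_k-\lambda_*)-(\lambda_k-\lambda_*)\big)_{[\mathcal Q_j]},$$

so (12) follows from (10).

*Stationarity.* Since $\omega_k\to0$, (10) shows that $\bar\lambda_k\to\lambda_*$ along $\mathcal K$. By (4), $\nabla\Phi_k(x_k)\to\nabla f(x_*)+J(x_*)^T\lambda_*$ along $\mathcal K$. By (7), the negative of this limit lies in the closed cone $N_*$, which is (13).

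*Feasibility.* We have $x_*\in\mathcal B$ because $\mathcal B$ is closed. Suppose that $r=\|c(x_*)_{[\mathcal Q_j]}\|>0$ for some $j$. Since $\eta_k\to0$, Step 3b is executed for this $j$ at every large $k\in\mathcal K$, and so $\mu_{k,j}\to0$. Consider the shifts

$$s_k=\mu_{k,j}\lambda_{k,[\mathcal Q_j]}=\mu_{k,j}\bar\lambda_{k,[\mathcal Q_j]}-c(x_k)_{[\mathcal Q_j]}.$$

As $\bar\lambda_k$ converges along $\mathcal K$, the last expression shows that $\|s_k\|\to r$ along $\mathcal K$.

At any iteration $l$, Step 3a adds to $s_l$ the vector $c(x_l)_{[\mathcal Q_j]}$, whose norm is then at most $\eta_l$. Step 3b multiplies $s_l$ by $\tau_{l,j}\le\tau<1$. Hence, for large $k\in\mathcal K$ and every $k'>k$,

$$\|s_{k'}\|\le\tau\|s_k\|+\sum_{l>k}\eta_l.$$

Let $k'\to\infty$ and then $k\to\infty$, both along $\mathcal K$. The tail of the series vanishes by Proposition 3.1, leaving $r\le\tau r$. This contradicts $r>0$, so $c(x_*)=0$. $\square$

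## 5 Conclusion

We have derived every assertion of Theorem 5.1 of [8] from a geometric series and one Taylor estimate. The proof uses the rank condition only at the limit point in question, and it assumes no bound on the multipliers $\lambda_k$. We have not addressed the local rate results of [5], which require further hypotheses.

The inner solver enters the proof of Theorem 4.1 only through (7), so under AS2 and AS4 the argument also covers the derivative-based algorithm of [5]. That algorithm has the same updates in Steps 3 and 4. Its inner iteration stops when $\|P_T(-\nabla\Phi_k(x_k))\|\le\omega_k$, where $T$ is polar to the cone generated by those $-a_i$ with $a_i^Tx_k-b_i\le\kappa_0\omega_k$, for a fixed $\kappa_0>0$. For large $k\in\mathcal K$ all of these constraints are binding at $x_*$, so the reasoning in (8) gives (7) with $C=1$.
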